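# The number of identifiable variance components in multivariate additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many active covariates, out of $p$, can be selected in a multivariate additive random-effects model whose $J$ subjects share $n$ design points. We assume independent uniform covariates and independent random effects of Hölder smoothness $r>1/2$. As in a fixed-design analysis, the law of the effects may depend on the active columns of the design. For a fixed, sufficiently small lower bound on the variance of an active effect, the answer is $n^{4r/(2r+1)}$, up to powers of $\log p$. Beyond this order, we construct Gaussian models with different active sets whose responses have exactly the same law, for every $J$, on designs of probability tending to one. Below it, a polynomial-time procedure recovers $q\ge n\log^3n$ active covariates from $(q/n)^2$ subjects, and this many are necessary, again up to logarithms. In the same range of $q$ we determine, up to logarithms, the smallest variance that can be detected with unlimited subjects.

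*AMS 2020 subject classifications:* primary 62G08; secondary 62C20, 62J10.

*Keywords:* Identifiability; Minimax lower bound; Multivariate additive models; Variable screening; Variance components.

## 1. Introduction

Suppose that response vectors $\mathbf y_j\in\mathbb R^n$ on $J$ subjects are related to common covariates $\mathbf x_1,\dots,\mathbf x_p\in[0,1]^n$ by
$$
\mathbf y_j=\boldsymbol\mu+\sum_{k\in\nu}f_{kj}(\mathbf x_k)+\boldsymbol\varepsilon_j,\qquad 1\le j\le J. \tag{1}
$$
The $f_{kj}$ are centred random functions of smoothness $r$, applied entrywise. The unknown active set $\nu$ has at most $q$ elements. Ding, Zhang and Zhang [4] used this model to screen genes for their effects on many drugs measured on the same cell lines. Their null-beamforming procedure works with the design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ and the covariance matrix $\mathbf C=\operatorname{cov}(\mathbf y_j\mid\mathbf X)$.

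The theorems in [4] assume $\delta^{-q/2}q^2\kappa_n^{1-r}\to0$, where $\delta<1$ is fixed and $\kappa_n\le n$ is a spline dimension. This forces $q=O(\log n)$. When $\mathbf C$ is estimated, they also require $J\gg n^2\log n$. The procedure itself can null at most $n/\kappa_n$ covariates. Yet $\mathbf C$ has of order $n^2$ entries, so it is natural to ask how many nonparametric components it determines.

For a single response, selection in additive models has been studied by Huang et al. [8], Butucea and Stepanova [1] and Wahl [17], among others. At fixed signal strength, Corollary 3 of [17] allows $q$ up to $n^{2r/(2r+1)}$, apart from logarithms. Linear random effects are treated by Zhang and Oftadeh [18] and Chen et al. [2]. For independent linear effects, Pal and Vaidyanathan [12] showed that $\mathbf C$ identifies of order $n^2$ components. Fengler et al. [7] proved stable recovery at that order, up to logarithms, uniformly over the variances on a given random design. In the linear problem each component has one unknown variance, whereas in (1) it has an unknown covariance kernel. We know of no earlier result that selects more than $n$ such components, or that locates the point at which they cease to be identifiable.

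We find that point for independent uniform covariates and independent effects whose law may depend on the active columns of $\mathbf X$. It is governed by
$$
\eta=q^{r+1/2}/n^{2r},
$$
which equals one at $q=n^{4r/(2r+1)}$. For twice differentiable effects the limit is thus $n^{8/5}$.

The exponent has a simple origin. Replacing an effect $\xi a(x)$ by $\xi\{a(x)+g(x)\}$ changes its kernel, to first order, by $a(x)g(x')+g(x)a(x')$. Let $g$ consist of $M$ bumps of height $M^{-r}$. Once $qM\gg n^2$, the $q$ perturbations can move all entries of $\mathbf C$ freely by amounts of order $\sqrt q\,M^{-r}$. At $M=n^2/q$ this amount is $\eta$. We use this freedom to cancel an additional covariate exactly.

For the converse, we null covariates in the space of matrices instead of in $\mathbb R^n$. Our independence and design assumptions are stronger than those of [4]. They make the lower bounds apply to any larger class, but the upper bounds need them. We assume neither sparsity of $\mathbf C$ nor a lower bound on the eigenvalues of the effect covariances.

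Section 2 gives the assumptions and the procedure. Section 3 proves the lower and upper bounds, first for known and then for estimated $\mathbf C$. Section 4 discusses their scope, and the Appendix contains four lemmas.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $A^*$ is the adjoint of $A$. The sum and the maximum of the column norms of a matrix $T$ are $\|T\|_{2,1}$ and $\|T\|_{2,\infty}$. The Hölder norm $\|f\|_{(r)}$ is the largest supremum norm of $f,\dots,f^{(s)}$ plus the $(r-s)$-Hölder constant of $f^{(s)}$, where $s=\lceil r\rceil-1$. Constants implied by $\lesssim$ depend only on $r$. Limits are taken as $n\to\infty$, and all parameters except $r$ may vary with $n$.

## 2. Proposed methodology

Fix $r>1/2$, and let $n\le q\le p$ and $0<\rho\le1$. Let $\mathcal M(q,\rho)$ be the class of models (1) with $|\nu|\le q$ that satisfy the following conditions.

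**A1:** The $x_{ik}$ are independent and uniform on $[0,1]$.

**A2:** Given $\mathbf X$, the $f_{kj}$ and $\varepsilon_{ij}$ are mutually independent and centred, their laws do not depend on $j$, and $\operatorname{var}(\varepsilon_{ij}\mid\mathbf X)=\sigma^2\le1$. These laws and $\boldsymbol\mu$ depend on $\mathbf X$ only through the active columns $\mathbf X_\nu$.

**A3:** For $k\in\nu$, we have $\int_0^1f_{kj}=0$, $E(\|f_{kj}\|_{(r)}^4\mid\mathbf X)\le1$ and $E(\int_0^1f_{kj}^2\mid\mathbf X)\ge\rho^2$.

Condition A3 covers bounded as well as Gaussian effects. The minimax selection error is
$$
\mathcal R=\inf_{\hat\nu}\sup_{P\in\mathcal M(q,\rho)}P(\hat\nu\ne\nu).
$$
By $J=\infty$ we mean that $(\mathbf X,\mathbf C)$ is observed. Put
$$
\ell=\log p,\qquad \zeta=\frac{q}{n\sqrt J},\qquad \theta=\rho^{2+1/(2r)},\qquad \bar\theta=\theta\sqrt{\log(e/\rho)}\le1 .
$$

Let $\mathcal V_t$ be the space of functions with integral zero that are polynomials of degree at most $\lceil r\rceil$ on each dyadic interval of length $2^{-t}$. Let the vector $\phi_t$ list an orthonormal basis of $\mathcal V_t\ominus\mathcal V_{t-1}$, with $\mathcal V_{-1}=\{0\}$, and set $u_t(f)=\int f\phi_t$. Scaling and Taylor's theorem give
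$$
\dim\phi_t\lesssim2^t,\qquad \sup_x\|\phi_t(x)\|^2\lesssim2^t,\qquad \|u_t(f)\|\lesssim2^{-rt}\|f\|_{(r)}. \tag{2}
$$
If $\int f=0$, then $\sum_tu_t(f)^\top\phi_t$ converges uniformly to $f$. The covariance kernel of $f_{kj}$ has coefficient blocks
$$
\Sigma_k^{st}=E\{u_s(f_{kj})u_t(f_{kj})^\top\mid\mathbf X\},\qquad \|\Sigma_k^{st}\|\lesssim2^{-r(s+t)}. \tag{3}
$$

### 2.1. An SNR index in the space of matrices

Let $N=\lfloor n/2\rfloor$ and $Z=N^{-1}(\mathbf C_{i,N+i'})_{i,i'\le N}$. This off-diagonal block does not involve $\sigma^2$. For a finite set $\Gamma$ of pairs $(s,t)$, let $d(\Gamma)=\sum_\Gamma2^{s+t}$. For an array of blocks $b=(b^{st})_{(s,t)\in\Gamma}$, define
$$
A_k^\Gamma b=N^{-1}\Big(\sum_{(s,t)\in\Gamma}\phi_s(x_{ik})^\top b^{st}\phi_t(x_{N+i',k})\Big)_{i,i'\le N}.
$$
For a set $\omega$ of covariates, let $A_\omega^\Gamma(b_k)_{k\in\omega}=\sum_{k\in\omega}A_k^\Gamma b_k$.

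The decay in (3) suggests the hyperbolic crosses $\Gamma_h=\{(s,t):s+t\le h\}$; see Dũng et al. [6]. Let $h$ be the largest integer with $2^h\le n^2/(q\ell^4)$, and let $h_0$ be the smallest integer with $2^{rh_0}\ge\ell/\theta$. Write
$$
A_k=A_k^{\Gamma_h},\qquad B_k=A_k^{\Gamma_{h_0}},\qquad d_0=d(\Gamma_{h_0}).
$$
We use $A_k$ for nulling and the smaller $B_k$ for testing. With $\Pi_\omega$ the orthogonal projection onto the range of $A_\omega$, set
$$
R_\omega=(I-\Pi_\omega)Z,\qquad \mathrm{SNR}_{k|\omega}=\|B_k^*R_\omega\|/\|R_\omega\|,
$$
where $0/0=0$.

### 2.2. Stagewise nulling

Let $\tau=\ell^2\sqrt{d_0}/N$ and $S=\lceil\log_2(nq/\theta^2)\rceil$.

*Initialization:* Set $\omega=\emptyset$.

*Screening:* At each stage, add to $\omega$ every $k\notin\omega$ with $\mathrm{SNR}_{k|\omega}>\tau$.

*Stopping:* After $S$ stages, return $\hat\nu=\omega$.

This is a block form of the stagewise pursuit of Donoho et al. [5], applied to a covariance matrix as in [7, 12]. It uses $r$, $q$ and $\rho$, and runs in polynomial time under the conditions of Section 3.

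### 2.3. Estimation of the covariance block

When $J<\infty$, form $S$ disjoint batches, each of $J_0=\lfloor J/(2S)\rfloor$ disjoint pairs of subjects. Each pair gives a vector $z=(\mathbf y_j-\mathbf y_{j'})/\sqrt2$. Let $z'$ and $z''$ be its first and second groups of $N$ coordinates. Let $\hat Z$ be the average of $z'z''^\top/N$ over a batch. At each stage, replace $Z$ by the unbiased estimate $\hat Z$ from a new batch.

## 3. Asymptotic analysis

### 3.1. With known C

Fix a smooth function $a$ on $[0,1]$ that equals a positive constant on $[0,1/4]$ and satisfies $\int a=0$ and $\|a\|_{(r)}\le1/4$. Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)$ and $\int\psi=0$. Put $\psi_{M,b}(x)=\psi(Mx-b+1)$. These functions have disjoint supports, so we can scale $\psi$ to ensure that
$$
\Big\|\sum_{b=1}^M\beta_b\psi_{M,b}\Big\|_{(r)}\le\tfrac14M^r\max_b|\beta_b|\quad\text{for all }M\text{ and }\beta. \tag{4}
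$$

Let $P_0$ be the model with active set $\nu_0=\{1,\dots,q-1\}$, $\boldsymbol\mu=0$, Gaussian errors, and $f_{kj}=\xi_{kj}a$ for independent standard normal $\xi_{kj}$. With $\mathbf a_k=a(\mathbf x_k)$, its covariance matrix is
$$
\mathbf C_0=\sigma^2I+\sum_{k<q}\mathbf a_k\mathbf a_k^\top .
$$
Our main theorem says that a further covariate can be made active without changing the law of the data.

**Theorem 1.** *There is $\rho_0=\rho_0(r)>0$ with the following property. Suppose that $n\log^3n\le q\le\min(p,n^2)$, $\rho\le\rho_0$ and $\bar\theta=o(\eta)$. Then $P_0\in\mathcal M(q,\rho)$. For each $l\in\{q,\dots,p\}$, there is a Gaussian model $P_l\in\mathcal M(q,\rho)$, with active set $\nu_0\cup\{l\}$ and the same $\sigma^2$, such that $\mathbf C=\mathbf C_0$ with probability tending to one. On this event, the responses have the same conditional law under $P_l$ and $P_0$ for every $J$. Consequently, for all $J\le\infty$,*
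$$
\mathcal R\ge1-\frac1{p-q+2}-o(1). \tag{5}
$$

**Proof.** We may assume $\rho\ge n^{-r/2}$. Indeed, increasing $\rho$ shrinks the class, and $\rho=n^{-r/2}$ satisfies $\bar\theta=o(\eta)$ because $\eta\ge n^{1/2-r}$.

*The additional effect.* Let $m=\lfloor c_0\{\rho\sqrt{\log(e/\rho)}\}^{-1/r}\rfloor$ and
$$
f_{lj}=\rho\,\|\psi\|_{L_2}^{-1}\sum_{b=1}^m\xi'_{bj}\psi_{m,b},
$$
with new independent standard normal multipliers. Then $E\int f_{lj}^2=\rho^2$. By (4),
$$
E\|f_{lj}\|_{(r)}^4\lesssim\rho^4m^{4r}\log^2(2m)\lesssim c_0^{4r}.
$$
Choose $c_0\le1$ small enough that A3 holds. Then choose $\rho_0\le\|a\|_{L_2}$ small enough that $m\ge1$.

Let $D$ be the conditional covariance matrix of $f_{lj}(\mathbf x_l)$. Its entries are $O(\rho^2)$, and they vanish unless the two design points lie in the same one of the $m$ bins. Since $m\le\sqrt n$, every bin contains at most $2n/m$ points with probability tending to one. On that event,
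$$
\|D\|_{2,\infty}\lesssim\rho^2\sqrt{n/m}\lesssim\bar\theta\sqrt n. \tag{6}
$$

*The perturbations.* Choose $K_n\to\infty$ so slowly that $8K_n\le\log n$ and $(8K_n)^r\bar\theta\le\eta$. Put
$$
M=4\lceil K_nn^2/q\rceil,\qquad \lambda=\bar\theta/\sqrt q.
$$
Then $qM/n^2\to\infty$, $M\le n/\log^2n$ and $\lambda M^r\le1$.

For $\beta$ in the cube $\mathcal B=[-1,1]^{(q-1)\times(M/4)}$, define
$$
g_k=\lambda\sum_{b\le M/4}\beta_{kb}\psi_{M,b},\qquad f_{kj}=\xi_{kj}(a+g_k),\qquad k<q.
$$
These effects satisfy A3, because $\int g_k=0$, $\|a+g_k\|_{(r)}\le1/2$ and $\int(a+g_k)^2=\int a^2+\int g_k^2\ge\rho^2$. Together with $f_{lj}$, they give
$$
\mathbf C=\mathbf C_0+\lambda L(\beta)+\lambda L(\beta)^\top+Q(\beta)+D, \tag{7}
$$
where
$$
L(\beta)=\sum_{k<q}\sum_{b\le M/4}\beta_{kb}\,\mathbf a_k\psi_{M,b}(\mathbf x_k)^\top,\qquad Q(\beta)=\sum_{k<q}g_k(\mathbf x_k)g_k(\mathbf x_k)^\top .
$$

*Exact cancellation.* Every entry of $Q(\beta)$ is at most $q\lambda^2=\bar\theta^2\le\bar\theta$ in absolute value. With (6), this gives
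$$
\|\{D+Q(\beta)\}/(2\lambda)\|_{2,\infty}\lesssim\sqrt{nq}\quad\text{for all }\beta\in\mathcal B.
$$
By Lemma 1(ii), with probability tending to one, the set
$$
F(\beta)=\big\{\beta'\in\mathcal B:\ \lambda L(\beta')=-\{D+Q(\beta)\}/2\big\}
$$
is nonempty for every $\beta\in\mathcal B$. It is convex, and $F$ has a closed graph. Kakutani's fixed point theorem therefore gives $\beta\in F(\beta)$. Since $D$ and $Q(\beta)$ are symmetric, (7) becomes $\mathbf C=\mathbf C_0$.

To define $P_l$, take the lexicographically smallest $\beta\in\mathcal B$ for which $\mathbf C=\mathbf C_0$, and take $\beta=0$ if there is none. Since (7) is continuous in $\beta$ and the design, this is a measurable function of the active columns. Hence A2 holds.

The total variation distance between $P_l$ and $P_0$ is $o(1)$, uniformly in $l$ and $J$. The $p-q+2$ models have distinct active sets. So the average success probability of any selector over them is at most $1/(p-q+2)+o(1)$, which proves (5). □

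Replacing the normal multipliers by random signs leaves all covariances unchanged and gives $\|f_{kj}\|_{(r)}\le1$ surely. Thus $(\mathbf X,\mathbf C)$ fails to determine $\nu$ under the almost sure smoothness condition of [4] as well.

The next theorem shows that the condition $\bar\theta=o(\eta)$ is sharp up to logarithms.

**Theorem 2.** *Suppose that $\mathbf C$ is known, $n\le q\le p$ and*
$$
\theta\ge\ell^{5r+3}\eta. \tag{8}
$$
*Then the procedure of Section 2.2 satisfies $\sup_{P\in\mathcal M(q,\rho)}P(\hat\nu\ne\nu)\to0$.*

**Proof.** Condition (8) says that $(n^2/q)^r\ge\sqrt q\,\ell^{5r+3}/\theta$. For large $n$ it follows that
$$
\begin{gathered}
\sqrt q\,2^{-rh}\lesssim\theta\ell^{-r-3},\qquad 0\le h_0\le h\lesssim\ell,\qquad S\lesssim\ell,\\
d_0\lesssim\ell(\ell/\theta)^{1/r},\qquad q\tau^2\lesssim q^{-1/(2r)}.
\end{gathered} \tag{9}
$$

*Size of an active kernel.* By (2), there is a level $t_0$, depending only on $r$ and $\rho$, such that
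$$
2^{t_0}\lesssim\rho^{-1/r},\qquad \sum_{t\le t_0}\operatorname{tr}\Sigma_k^{tt}\ge\rho^2/2\quad(k\in\nu). \tag{10}
$$
By the Cauchy–Schwarz inequality, the full array $(\Sigma_k^{st})$ has norm $\gtrsim\rho^22^{-t_0/2}\gtrsim\theta$. Let $b_k$ and $b_k^0$ be its restrictions to $\Gamma_h$ and $\Gamma_{h_0}$. By (3), the part outside $\Gamma_{h_0}$ has squared norm $\lesssim(h_0+1)2^{-2rh_0}\lesssim\theta^2/\ell$. Hence, for large $n$,
$$
\|b_k^0\|\gtrsim\theta,\qquad \|b_k\|\le2\|b_k^0\|\lesssim1\qquad(k\in\nu). \tag{11}
$$

*A restricted run.* Following an idea of Tropp and Gilbert [16], first run the procedure with the candidates restricted to $\nu$. Work on the event of Lemma 3 with $\nu'=\nu$. There $Z=A_\nu b_\nu+\Delta$ with $\|\Delta\|\le\theta/\ell$.

For later use, allow the input of a stage to be $Z+W$; at present $W=0$. Let $\omega$ be the current set, $U=\nu\setminus\omega$ and $V=\sum_{k\in U}\|b_k^0\|^2$. The residual is
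$$
R=(I-\Pi_\omega)(A_Ub_U+\Delta+W),\qquad \|R\|\lesssim\sqrt V+\theta/\ell+\|W\|.
$$
The inverse of $A_U^*(I-\Pi_\omega)A_U$ is a principal block of $(A_\nu^*A_\nu)^{-1}$. Therefore the spectrum of $A_U^*(I-\Pi_\omega)A_U$ lies within $\ell^{-1/4}$ of one. Since $B_k^*R$ is a subvector of $A_k^*R$, we obtain for $k\in U$
$$
B_k^*R=b_k^0+e_k+B_k^*(I-\Pi_\omega)W,\qquad \sum_{k\in U}\|e_k\|^2\lesssim\ell^{-1/2}V+\theta^2/\ell^2.
$$

A covariate that remains unselected has $\|B_k^*R\|\le\tau\|R\|$. Sum the resulting bounds on $\|b_k^0\|^2$ over such covariates. The next value $V'$ of $V$ then satisfies
$$
V'\lesssim(q\tau^2+\ell^{-1/2})V+\frac{\theta^2}{\ell^2}+|U|\tau^2\|W\|^2+\sum_{k\in U}\|B_k^*(I-\Pi_\omega)W\|^2. \tag{12}
$$
With $W=0$, this gives $V'\le V/2+O(\theta^2/\ell^2)$ for large $n$. Initially $V\lesssim q$. After $S$ stages, therefore, $V\lesssim\theta^2(1/n+1/\ell^2)$. By (11), $U$ is then empty.

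*Inactive covariates.* By A1 and A2, each residual of the restricted run is independent of $\mathbf x_k$ for $k\notin\nu$. By Lemma 4, the probability that some inactive index exceeds $\tau$ at one of these residuals is at most $S/p\to0$. Outside that event, the actual and restricted runs coincide. □

### 3.2. With estimated C

A finite number of subjects imposes a second restriction. Its proof is a Kullback–Leibler calculation of the kind used for linear effects by Tang and Nehorai [14].

**Theorem 3.** *If $n\log^3n\le q\le\min(p,n^2)$, $\rho\le\rho_0$ and $\bar\theta=o(\eta+\zeta)$, then (5) holds.*

**Proof.** By Theorem 1 and a subsequence argument, we may assume $\bar\theta=o(\zeta)$ and $\rho\ge n^{-r/2}$. Use the models of that proof with $\beta=0$, so that $\mathbf C=\mathbf C_0+D$.

By Lemma 1(i) and (6), with probability tending to one, $\lambda_{\min}(\mathbf C_0)\gtrsim q$ and $\|D\|\lesssim n\bar\theta$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the conditional divergence of $P_l$ from $P_0$ is at most
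$$
\frac J4\|\mathbf C_0^{-1/2}D\,\mathbf C_0^{-1/2}\|^2\lesssim\bar\theta^2/\zeta^2\to0 .
$$
By Pinsker's inequality the total variation distances tend to zero, and (5) follows as before. □

**Theorem 4.** *Suppose that $n\le q\le p$, $J<\infty$ and (8) holds.*

*(i) If $\theta^{1+1/(2r)}\ge\ell^7\zeta$, then the procedure of Sections 2.2 and 2.3 satisfies $\sup_{P\in\mathcal M(q,\rho)}P(\hat\nu\ne\nu)\to0$.*

*(ii) If $p=q$ and $\theta\ge\ell^{5r+3}\zeta$, then a polynomial-time least squares rule has the same property.*

**Proof.** In both cases $J\ge\zeta^{-2}\ge\ell^{11}$, so $J\ge2S$ for large $n$ and Lemma 3(c) applies.

(i) Condition on a design in the event of Lemma 3 and on the earlier batches. Take $W=\hat Z-Z$ in (12). Lemma 3(c) gives $E\|W\|^2\lesssim N^2\ell^5\zeta^2$. Each of the $O(d_0)$ coordinates of $B_k^*(I-\Pi_\omega)W$ has the form $\langle T,W\rangle$ with $\|T\|\le2$.

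The last two terms of (12) thus have expectation of order at most
$$
|U|\ell^9d_0\zeta^2\lesssim|U|\ell^{12}\theta^{-1/r}\zeta^2\le|U|\theta^2/\ell^2\lesssim V/\ell^2,
$$
by (9) and (11). Hence $EV'\le V/2+O(\theta^2/\ell^2)$, and the final $V$ has expectation $o(\theta^2)$. By (11) and Markov's inequality, it vanishes with probability tending to one. Inactive covariates are handled as in Theorem 2.

(ii) Apply Lemma 3 with $\nu'=\{1,\dots,p\}$. By (9) and (10), $2t_0\le h$ for large $n$. In each batch, compute
$$
\hat b=(A_{\nu'}^*A_{\nu'})^{-1}A_{\nu'}^*\hat Z,\qquad \hat\gamma_k=\sum_{t\le t_0}\operatorname{tr}\hat b_k^{tt}.
$$
Select $k$ if $\hat\gamma_k>\rho^2/4$ in more than half of the batches.

The target $\sum_{t\le t_0}\operatorname{tr}\Sigma_k^{tt}$ is zero for $k\notin\nu$ and at least $\rho^2/2$ for $k\in\nu$. Also, $\hat\gamma_k=\langle T_k,\hat Z\rangle$ with $\|T_k\|\lesssim2^{t_0/2}\lesssim\rho^2/\theta$. By Lemma 3, its bias and standard deviation are $O(\rho^2/\ell)$.

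For large $n$, each batch therefore misclassifies $k$ with probability at most $1/16$. The vote does so with probability at most $2^S16^{-S/2}\le1/(nq)$. A union bound completes the proof. □

At fixed signal strength, the bounds match in both $q$ and $J$.

**Corollary 1.** *Fix $\rho\in(0,\rho_0]$ and let $n\log^3n\le q\le p$.*

*(i) If $q\le n^{4r/(2r+1)}/\ell^7$ and $J\ge\ell^{15}(q/n)^2$, then $\mathcal R\to0$.*

*(ii) If $q/n^{4r/(2r+1)}\to\infty$, or if $J=o\{(q/n)^2\}$, then $\liminf\mathcal R\ge1/2$. If also $p-q\to\infty$, then $\mathcal R\to1$.*

**Proof.** We have $\eta=(q/n^{4r/(2r+1)})^{r+1/2}$, so (i) follows from Theorems 2 and 4(i). Part (ii) follows from Theorem 3, using monotonicity of $\mathcal R$ in $q$ when $q>n^2$. □

The theorems also locate the weakest signal that can be selected. Let $n\log^3n\le q\le p$ and suppose that $\ell^{5r+3}(\eta+\zeta)\le1$. Up to powers of $\ell$, the boundary is
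$$
\rho^2=\Big(\frac{q^{r+1/2}}{n^{2r}}+\frac q{n\sqrt J}\Big)^{4r/(4r+1)}. \tag{13}
$$
This is proved for every $J$ when $p=q$, and for every $p$ when $\zeta\le\eta^{1+1/(2r)}$, which includes $J=\infty$. The outer exponent is familiar from nonparametric testing (Ingster and Suslina [9]). The first inner term comes from non-identifiability, and no number of subjects removes it.

## 4. Discussion and conclusion

Under A1–A3, the logarithmic number of active covariates in [4] can be raised to $n^{4r/(2r+1)}$, up to logarithms, and no further. This is the square of the single-response order in [17]. Since about $(q/n)^2$ subjects suffice, the number of selected components can exceed both $n$ and $J$.

Theorem 1 concerns identifiability on the design actually observed, and its perturbations depend on that design. This dependence cannot be dropped. Suppose that the laws of the effects are fixed before $\mathbf X$ is drawn. Let $\mathbf C$ be known, $\rho$ fixed, $p$ polynomial in $n$, and $q\le n^{2-c}$ for some $c>0$.

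Then $Z=\sum_kZ_k$, where the $Z_k$ are independent and centred, have norm at most one, and vanish for $k\notin\nu$. Thus $E\|Z\|^2\le q$, and Lemma 4 gives $\max_k\|B_k^*(Z-Z_k)\|=o_p(1)$. The bounded differences inequality gives $\max_{k\in\nu}\|B_k^*Z_k-b_k^0\|=o_p(1)$. So thresholding $\|B_k^*Z\|$ recovers $\nu$.

The drop from $n^2$ to $n^{4r/(2r+1)}$ is therefore the cost of a guarantee that holds for all admissible effects on the given design. For linear effects, that cost is at most logarithmic [7].

We have not determined whether (13) is attainable for all $J$ when $p\gg q$. Nor have we treated the weak-signal boundary for $q<n$, adaptation to $(r,q,\rho)$, or upper bounds for dependent covariates or effects.

## Appendix A

We use the following form of symmetrization and contraction (Ledoux and Talagrand [10], Lemma 6.3 and Theorem 4.12). For independent bounded processes $X_k(t)$ and independent random signs $\epsilon_k$,
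$$
E\sup_t\Big|\sum_k\{|X_k(t)|-E|X_k(t)|\}\Big|\le4E\sup_t\Big|\sum_k\epsilon_kX_k(t)\Big|. \tag{14}
$$
We also use a consequence of Hölder's inequality,
$$
E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}. \tag{15}
$$

Part (ii) of the first lemma gives a representation with bounded coefficients, in the spirit of the Kashin representations of Lyubarskii and Vershynin [11]. Here the two factors of each matrix in $L$ are functions of the same covariate. The flat part of $a$ allows us to separate them.

**Lemma 1.** *Let $n\log^3n\le q\le n^2$. Each of the following holds with probability tending to one.*

*(i) $\lambda_{\min}(\sum_{k<q}\mathbf a_k\mathbf a_k^\top)\gtrsim q$.*

*(ii) If $M\le n/\log^2n$ is a multiple of four, $qM/n^2\to\infty$, and $K$ is fixed, then $L(\mathcal B)$ contains every $n\times n$ matrix $G$ with $\|G\|_{2,\infty}\le K\sqrt{nq}$.*

**Proof.** Let $s_{ik}\in[-1,1]$ be random variables that, for each $i$ and given $\mathbf X$, are symmetric and independent over $k$. Then
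$$
\Big\|\sum_ks_{ik}\mathbf a_k\Big\|^2\le nq+Y_i,\qquad Y_i=\sum_{k\ne k'}s_{ik}s_{ik'}\mathbf a_k^\top\mathbf a_{k'} .
$$
We have $EY_i^2\le2\sum_{k\ne k'}E(\mathbf a_k^\top\mathbf a_{k'})^2\le2q^2n$. Hence $E\max_i|Y_i|\le\sqrt2\,nq$, and
$$
E\max_i\Big\|\sum_ks_{ik}\mathbf a_k\Big\|\le2\sqrt{nq}. \tag{16}
$$

Put $\chi_{ik}=1\{x_{ik}\le1/4\}$. Conditioning on $\chi_{ik}=1$ and applying (15) gives $E\chi_{ik}|\mathbf a_k^\top v|\gtrsim\|v\|$. By (14) and (16), the largest deviation of $\sum_k\chi_{ik}|\mathbf a_k^\top v|$ from its mean, over $i$ and $\|v\|\le1$, has expectation at most $8\sqrt{nq}=o(q)$. So, with probability tending to one,
$$
\sum_k\chi_{ik}|\mathbf a_k^\top v|\gtrsim q\|v\|\quad\text{for all }i\text{ and }v. \tag{17}
$$
Part (i) follows by the Cauchy–Schwarz inequality.

For (ii), let $T_i$ denote the $i$th column of $T$. The compact convex set $L(\mathcal B)$ has support function
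$$
H(T)=\sum_{k<q}\sum_{b\le M/4}\Big|\sum_i(\mathbf a_k^\top T_i)\psi_{M,b}(x_{ik})\Big| .
$$
By separation, it suffices to prove $H(T)\ge K\sqrt{nq}\,\|T\|_{2,1}$ for all $T$.

Let $I_{kb}$ be the set of $i$ for which $x_{ik}$ lies in the $b$th bin of width $1/M$. Let $\mathcal G$ be the $\sigma$-field generated by the sets $I_{kb}$ with $b\le M/4$ and by the values of those $x_{ik}$ that exceed $1/4$. Since $a$ is constant on $[0,1/4]$, every $\mathbf a_k$ is $\mathcal G$-measurable. Given $\mathcal G$, the remaining points are independent and uniform in their bins. The summands of $H$ are therefore conditionally independent over $(k,b)$.

With probability at least $1-qMe^{-n/(3M)}\to1$, all $|I_{kb}|\le2n/M$. On this event and the event (17), inequality (15) gives
$$
\begin{aligned}
E\{H(T)\mid\mathcal G\}&\gtrsim\sum_{k,b}\Big\{\sum_{i\in I_{kb}}(\mathbf a_k^\top T_i)^2\Big\}^{1/2}\\
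&\gtrsim\sqrt{M/n}\sum_{i,k}\chi_{ik}|\mathbf a_k^\top T_i|\gtrsim q\sqrt{M/n}\,\|T\|_{2,1}.
\end{aligned}
$$
Now apply (14) given $\mathcal G$, and then (16) with $s_{ik}=\sum_b\epsilon_{kb}\psi_{M,b}(x_{ik})$. This yields
$$
E\sup_{\|T\|_{2,1}\le1}\big|H(T)-E\{H(T)\mid\mathcal G\}\big|\le8\sqrt{nq}.
$$
The ratio of $q\sqrt{M/n}$ to $\sqrt{nq}$ is $(qM/n^2)^{1/2}\to\infty$. Markov's inequality completes the proof. □

We next recall two facts about independent nonnegative definite random matrices $Y_i$ of order $d$. Let $\mu=\|\sum_iEY_i\|_{\rm op}$. If $\|Y_i\|_{\rm op}\le b$, the matrix Chernoff bound (Tropp [15]) gives
$$
P\Big(\Big\|\sum_iY_i\Big\|_{\rm op}\ge x\Big)\le d\,2^{-x/b},\qquad x\ge2e\mu. \tag{18}
$$
With $\Lambda=\log(2d)\,E\max_i\|Y_i\|_{\rm op}$, the argument of Rudelson [13] gives
$$
\delta:=E\Big\|\sum_i(Y_i-EY_i)\Big\|_{\rm op}\lesssim\Lambda+\sqrt{\Lambda\mu}. \tag{19}
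$$
Indeed, symmetrization and the matrix Khintchine inequality give $\delta\lesssim\sqrt{\log(2d)}\,E\|\sum_iY_i^2\|_{\rm op}^{1/2}\le\{\Lambda(\delta+\mu)\}^{1/2}$.

**Lemma 2.** *Let $q\ge n$, let $\omega$ be a fixed set of at most $q$ covariates, and let $\Gamma$ be finite. Put $d=d(\Gamma)$ and $\kappa=qd\log^2(2qd)/n^2$. Then*
$$
E\|(A_\omega^\Gamma)^*A_\omega^\Gamma-I\|_{\rm op}\lesssim\kappa+\sqrt\kappa .
$$

**Proof.** Let $w_{ii'}$ stack the vectors $\phi_s(x_{ik})\otimes\phi_t(x_{N+i',k})$ over $k\in\omega$ and $(s,t)\in\Gamma$. Its dimension and squared norm are $O(qd)$, and $Ew_{ii'}w_{ii'}^\top=I$.

Condition on row $N+i'$ of the design. By orthonormality, the conditional second moment of $w_{ii'}^\top b$ is
$$
\sum_{k,s}\Big\|\sum_{t:(s,t)\in\Gamma}b_k^{st}\phi_t(x_{N+i',k})\Big\|^2\lesssim d\,\|b\|^2.
$$
So the conditional mean of $w_{ii'}w_{ii'}^\top$ has operator norm $O(d)$. The same holds when we condition on row $i$ instead.

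The Gram matrix is $N^{-1}\sum_{i'}G_{i'}$, where $G_{i'}=N^{-1}\sum_iw_{ii'}w_{ii'}^\top$. Apply (18) given row $N+i'$, and take a union bound over $i'$. Since $q\ge N$, this gives
$$
E\max_{i'}\|G_{i'}\|_{\rm op}\lesssim(qd/N)\log(2qd).
$$

Given the first $N$ rows, the $G_{i'}$ are independent with a common mean $\bar G$. By (19) and the Cauchy–Schwarz inequality,
$$
E\Big\|N^{-1}\sum_{i'}G_{i'}-\bar G\Big\|_{\rm op}\lesssim\kappa+(\kappa E\|\bar G\|_{\rm op})^{1/2}.
$$
Finally, $\bar G$ has mean $I$ and is a sum of $N$ independent matrices of operator norm $O(d/N)$. A second use of (19) gives $E\|\bar G-I\|_{\rm op}\lesssim\kappa+\sqrt\kappa$. Combining the two bounds proves the lemma. □

**Lemma 3.** *Assume $n\le q\le p$ and (8), and fix $\nu'$ with $|\nu'|\le q$. There is an event determined by $\mathbf X_{\nu'}$, with probability tending to one uniformly in $\nu'$, on which the following hold for every model in $\mathcal M(q,\rho)$ with $\nu\subseteq\nu'$:*

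*(a) $\|A_{\nu'}^*A_{\nu'}-I\|_{\rm op}\le\ell^{-1/4}$;*

*(b) $\|Z-A_\nu b_\nu\|\le\theta/\ell$;*

*(c) if $2S\le J<\infty$, then $\operatorname{var}(\langle T,\hat Z\rangle\mid\mathbf X)\lesssim\ell^5\zeta^2\|T\|^2$ for all $T$.*

**Proof.** (a) Since $d(\Gamma_h)\lesssim\ell2^h$, Lemma 2 applies with $\kappa\lesssim1/\ell$. Now use Markov's inequality.

(b) Let $\alpha_{st}=\|A_{\nu'}^{\{(s,t)\}}\|_{\rm op}$. Lemma 2 gives
$$
E\alpha_{st}\lesssim1+2^{(s+t-h)/2}(\ell+s+t)/\ell^2.
$$
Because $r>1/2$, it follows that
$$
E\sum_{s+t>h}2^{-r(s+t)}\alpha_{st}\lesssim\ell2^{-rh},\qquad E\sum_{s,t}2^{-r(s+t)}\alpha_{st}\lesssim1. \tag{20}
$$
By (3), every model satisfies
$$
\|Z-A_\nu b_\nu\|\lesssim\sqrt q\sum_{s+t>h}2^{-r(s+t)}\alpha_{st}.
$$
The right side depends only on the design. By (9) and (20), its mean is $O(\theta\ell^{-r-2})$. Markov's inequality gives (b).

(c) Let $\Phi_t$ be the matrix whose $i$th row stacks $\phi_t(x_{ik})^\top$ over $k\in\nu'$, for $i\le n$. By (19),
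$$
E\|\Phi_t\|_{\rm op}^2\lesssim n+q2^t(\ell+t).
$$
By (2), independence of the effects and Minkowski's inequality,
$$
\|\mathbf C\|_{\rm op}\lesssim1+\Big(\sum_t2^{-rt}\|\Phi_t\|_{\rm op}\Big)^2.
$$
The sum has mean $O(\sqrt{q\ell})$. Hence, with probability tending to one, $\|\mathbf C\|_{\rm op}\le q\ell^2$ for every model, and the second sum in (20) is at most $\ell$. Condition on such a design.

Write $z=z_0+\sum_{k\in\nu}z_k$, where $z_0$ comes from the errors and $z_k$ from the $k$th effect. Put $U_{kl}=z_k'^\top Tz_l''$. The variables $U_{kk}$ and $U_{kl}+U_{lk}$, $k<l$, are pairwise uncorrelated. If $k\ne l$ or $k=l=0$, then
$$
EU_{kl}^2=\operatorname{tr}\{T^\top\operatorname{cov}(z_k')\,T\operatorname{cov}(z_l'')\}.
$$
Summing these terms gives
$$
\operatorname{var}(z'^\top Tz'')\le2\|\mathbf C\|_{\rm op}^2\|T\|^2+\sum_{k\in\nu}EU_{kk}^2.
$$
By (2), the fourth moment bound in A3 and Minkowski's inequality,
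$$
\sum_{k\in\nu}EU_{kk}^2\lesssim N^2\sum_{k\in\nu}\Big(\sum_{s,t}2^{-r(s+t)}\big\|(A_k^{\{(s,t)\}})^*T\big\|\Big)^2\le N^2\ell^2\|T\|^2.
$$
The variance is therefore $O(q^2\ell^4\|T\|^2)$. Dividing by $N^2J_0$, with $J_0\gtrsim J/\ell$, proves (c). □

**Lemma 4.** *If the $N\times N$ matrix $R$ is independent of $\mathbf x_k$, then $P(\|B_k^*R\|>\tau\|R\|)\le p^{-2}$ for large $n$.*

**Proof.** Condition on $R$. We have
$$
B_k^*R=N^{-1}\sum_{i,i'}R_{ii'}\,w(x_{ik},x_{N+i',k}),
$$
where $w$ is centred in each argument and $\sup\|w\|^2\lesssim d_0$. Symmetrize in $i$ and then in $i'$.

For $v\ge2$, the $L_v$ norm of a Hilbert-space-valued Rademacher chaos of order two is at most $v-1$ times its $L_2$ norm (de la Peña and Giné [3], Section 3.2). Hence
$$
(E\|B_k^*R\|^v)^{1/v}\le Kv\sqrt{d_0}\,\|R\|/N
$$
for a constant $K=K(r)$. Markov's inequality with $v=\ell$ bounds the probability by $(K/\ell)^\ell$, which is at most $p^{-2}$ for large $n$. □
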